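\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,parskip}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\sket}[1]{|#1\rangle\!\rangle}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\fn}[1]{\|#1\|_{\overline 2}}
\newcommand{\Cliff}{\mathrm{Cliff}}
\newcommand{\Stab}{\mathrm{Stab}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\Int}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\abs}{abs}
\DeclareMathOperator{\diag}{diag}
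\DeclareMathOperator{\re}{Re}

\title{From stabilizer decompositions to sums over Cliffords\\ for operators of bounded interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An operator can be expanded over Clifford unitaries, or its Choi state can be expanded over stabilizer states. Dutt, Jacobs, Jeang, Mehraban and Podolskii showed that the first expansion can be exponentially more costly, even for diagonal unitaries, and asked whether approximation closes the gap. We show that it does, up to a quasipolynomial, for operators of bounded \emph{interference}, meaning that the matrix of absolute values of the entries has operator norm at most $s$. This covers diagonal unitaries, permutations, and sparse Hamiltonians with bounded entries. If the Choi state of such an operator is within $\delta$ of a vector of stabilizer extent $\xi$, then the operator is within $\delta+\eps$, in normalized Frobenius norm, of an operator of Clifford extent $2^{O(\log^3(s\xi/\eps))}$. The extra error $\eps$ is necessary.

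Without any promise on the extent, every unitary of interference at most $s$ is a combination of $2^{O(\log^3(s/\eps))}$ Cliffords plus a remainder whose Choi vector has overlap at most $\eps$ with every stabilizer state. This decomposition can be learned from controlled queries in time polynomial in the number of qubits and quasipolynomial in $s/\eps$. As a consequence, every function $\F^n\to[-1,1]$ is within $\eps$, in the Gowers $U^3$ norm, of a combination of $2^{O(\log^3(1/\eps))}$ quadratic phases. This removes the $L^1$ error term from the quadratic decomposition theorem at quasipolynomial cost. We also show that Clifford rank and Choi-state stabilizer rank are exponentially separated if and only if the quadratic uncertainty principle holds. The comparison of approximate extents for unitaries of large interference remains open.
\end{abstract}

\setcounter{tocdepth}{2}
{\small\tableofcontents}
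\newpage

\section{Introduction}

There are two standard ways to describe a quantum operation $U$ that is not a Clifford unitary but still has stabilizer structure. One writes $U=\sum_j\alpha_jC_j$ with Clifford unitaries $C_j$. The least possible value of $\sum_j|\alpha_j|$ is the \emph{Clifford extent}, which governs the sum-over-Cliffords simulator~\cite{BBC}. The other expands the Choi state of $U$ over stabilizer states, with cost given by the \emph{stabilizer extent}. Both quantities now also govern learning algorithms. Arunachalam and Dutt~\cite{AD} gave a tomography algorithm for states of bounded stabilizer extent, and Dutt, Jacobs, Jeang, Mehraban and Podolskii~\cite{DJJMP} did so for unitaries and Hamiltonians of bounded Clifford extent. Both tasks were then solved in polynomial time~\cite{ADGG}.

A sum over Cliffords is the more useful description. Its cost is submultiplicative under composition, and it gives a decomposition of $U\ket{\phi}$ at the same cost for every stabilizer state $\ket\phi$. The Choi description can be far cheaper, because it may use stabilizer states that are not maximally entangled. In fact, \cite[Theorem~B.1]{DJJMP} gives a diagonal $n$-qubit unitary with stabilizer extent at most $3$ and Clifford extent $\Omega(2^{n/4}/n)$. That unitary is exponentially close to the identity in normalized Frobenius norm, which is the error measure of the learning algorithms above. The fourth open question of~\cite{DJJMP} asks whether approximate versions of the two extents are polynomially related.
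\begin{quote}
\centering\emph{If the Choi state of $U$ has a cheap stabilizer decomposition, is $U$ close to a cheap sum over Cliffords?}
\end{quote}

A related issue arises when nothing is promised about the extent. By~\cite[Corollary~4.2]{DJJMP}, one can subtract a short sum of Cliffords from any unitary so that the remainder has small overlap with every Clifford. This does not ensure that the remainder is free of stabilizer structure, since it could still have large overlap with a stabilizer state that is far from maximally entangled.
\begin{quote}
\centering\emph{Can a short sum over Cliffords account for all of the stabilizer structure in $U$?}
\end{quote}

For diagonal operators, the second question belongs to quadratic Fourier analysis. Gowers and Wolf~\cite{GW} write a bounded function as a combination of quadratic phases, a term that is small in the $U^3$ norm, and a third term that is small only in $L^1$. The algorithmic versions~\cite{TW,ADGG} have the same three terms. After the proof of Marton's conjecture~\cite{GGMT}, $\poly(1/\eps)$ phases suffice for accuracy $\eps$ over $\F^n$~\cite[Corollary~1.4]{ADGG}. The third term cannot simply be merged into the second, because the $L^1$ norm does not control the $U^3$ norm. One can avoid it by conditioning on a quadratic factor~\cite{Green}, but expanding the result takes $2^{\poly(1/\eps)}$ phases.

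\subsection{Main results}

We write $\sket{U}$ for the Choi vector of an $n$-qubit operator $U$, and $\fn{U}=\sqrt{\Tr(U^\dagger U)/2^n}$ for its length. Let $\xi_\Cliff(U)$ be the Clifford extent of $U$ and $\xi_\Stab(U)$ the stabilizer extent of $\sket U$. A superscript $(\delta)$ denotes the minimum over all operators, unitary or not, within distance $\delta$ of $U$ in the norm $\fn{\cdot}$. Always $\xi^{(\delta)}_\Stab(U)\le\xi^{(\delta)}_\Cliff(U)$.

Our upper bounds depend on one more parameter. Let $\abs(U)$ be the matrix with entries $|U_{xy}|$, and define the \emph{interference} of $U$ by
\[
\Int(U):=\|\abs(U)\|_\op .
\]
This is the interference-producing capacity of Stahlke~\cite{Stahlke}. It equals $1$ for diagonal unitaries, for permutations, and for their products, however many non-Clifford gates they need. It is at most $\sqrt d$ for a unitary with at most $d$ nonzero entries in each row and column. Section~\ref{sec:examples} gives further examples.

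\paragraph{Clifford extent from stabilizer extent.}
Our main result answers the first question for operators of bounded interference, with a bound that is independent of the number of qubits.

\begin{theorem}\label{thm:extent}
Let $s,\xi\ge1$, $\delta\ge0$ and $\eps\in(0,1/2]$. If an $n$-qubit operator $U$ satisfies $\Int(U)\le s$ and $\xi^{(\delta)}_\Stab(U)\le\xi$, then
\[
\xi^{(\delta+\eps)}_\Cliff(U)\le 2^{O(\log^3(s\xi/\eps))}.
\]
\end{theorem}

The closest earlier result is the lifting lemma of Bravyi et al.~\cite{BBC}. For a diagonal unitary $D$, it turns a stabilizer decomposition of $D\ket{+^n}$ into a Clifford decomposition of $D$, provided that every stabilizer state used has full support. Theorem~\ref{thm:extent} with $s=1$ removes that condition, at the price of an error $\eps$ and a quasipolynomial loss. Sinha and Lovitz~\cite{SL} bound Clifford extent in terms of Clifford rank, so their bound starts from a decomposition that already consists of Cliffords.

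\paragraph{Decompositions with no promise on the extent.}
For the same class of operators, the second question also has a positive answer.

\begin{theorem}\label{thm:decomp}
Let $s\ge1$ and $\eps\in(0,1/2]$, and let $U$ be an $n$-qubit operator with $\Int(U)\le s$ and $\fn U\le1$. There is an operator $A$, with Clifford rank and Clifford extent at most $2^{O(\log^3(s/\eps))}$, such that $\fn{U-A}\le3$ and
\[
|\langle\phi\sket{U-A}|\le\eps\qquad\text{for every $2n$-qubit stabilizer state }\ket\phi .
\]
If $U$ is unitary, then a quantum algorithm that is given $s$, $\eps$ and queries to controlled-$U$ finds such an $A$, with probability at least $2/3$, in time $\poly(n)\cdot2^{O(\log^6(s/\eps))}$.
\end{theorem}

The diagonal case gives a quadratic decomposition theorem with no $L^1$ error term.

\begin{corollary}\label{cor:quadratic}
Let $\eps\in(0,1/2]$. For every $f:\F^n\to[-1,1]$ there are polynomials $q_1,\dots,q_r$ of degree at most two and real numbers $c_1,\dots,c_r$ such that
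\[
\Big\|f-\sum_{j=1}^rc_j(-1)^{q_j}\Big\|_{U^3}\le\eps
\qquad\text{and}\qquad
r+\sum_{j}|c_j|\le2^{O(\log^3(1/\eps))}.
\]
A classical algorithm with query access to $f$ finds them, with probability at least $2/3$, in time $\poly(n)\cdot2^{O(\log^6(1/\eps))}$.
\end{corollary}

\paragraph{Separations.}
The inequality proposed in~\cite{DJJMP} has the same error $\delta$ on both sides. In normalized Frobenius norm that form is false, so the extra $\eps$ in Theorem~\ref{thm:extent} is needed. The same open question asks whether the two \emph{ranks}, $\chi_\Cliff$ and $\chi_\Stab$, can be separated under the quadratic uncertainty principle~\cite{Filmus}. This is the conjecture $Q(n)=2^{\Omega(n)}$, where $Q(n)$ is the least number of quadratic phases whose span contains the $n$-bit AND function. The answer is yes, and the conjecture is also necessary.

\begin{theorem}\label{thm:separations}
\begin{enumerate}[$(i)$]
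\item For every $\delta\in(0,1)$ and every positive multiple $n$ of $3$, there is a diagonal $n$-qubit unitary $U$ with $\xi^{(\delta)}_\Stab(U)\le3$ and $\xi^{(\delta)}_\Cliff(U)=\Omega\big((1-\delta^2)2^{n/6}/n\big)$.
\item Every $n$-qubit operator satisfies $\chi_\Cliff(U)\le Q(n)\,\chi_\Stab(U)$. The unitary $U=I-2\ket{1^n}\bra{1^n}$ has $\chi_\Stab(U)\le2$ and $\chi_\Cliff(U)\ge Q(n)/6-1$.
\end{enumerate}
\end{theorem}

Thus the largest ratio between the two ranks is $\Theta(Q(n))$. Sinha and Lovitz~\cite{SL} prove that $Q(n)=\Omega(n^2/\log n)$.

Our results fall short of a complete comparison of the approximate extents in two respects. The bound in Theorem~\ref{thm:extent} is quasipolynomial, not polynomial. It also depends on $\Int(U)$, which can be as large as $2^{n/2}$ for a unitary.

\subsection{Technical overview}

\paragraph{\emph{How far does term-by-term rounding go?}}
An operator whose Choi vector is a stabilizer state equals $2^{k/2}\ket{0^k}\bra{0^k}\otimes I$ for some $k$, up to Cliffords on both sides. It is a combination of Cliffords at cost $2^{k/2}$; this is the rounding step of~\cite{DJJMP}. A first attempt is therefore to round the terms with small $k$ and delete the others. In the normalized Schatten $p$-norm, a deleted term has size $2^{-k(1/p-1/2)}$. For $1\le p<2$ the attempt succeeds for every operator, and gives error $\eps$ with Clifford extent $\xi(\xi/\eps)^{p/(2-p)}$.

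At $p=2$ it gives nothing, since every term has norm one. Boundedness of $U$ does not repair the argument directly. A term with parameter $k$ is $1/\sqrt2$ times a sum of two terms with parameter $k+1$, so the deleted terms may be cancelling large entries of the retained ones. The exponent $2$ is also the one needed for Corollary~\ref{cor:quadratic}, because $L^p$ controls $U^3$ only for $p\ge2$.

\paragraph{Our approach.}
We delete \emph{matrix entries} instead of terms. Zeroing a set of entries is an orthogonal projection, so it respects every cancellation. Consider first a diagonal operator. Each term is supported on an affine subspace, and the expensive terms are those with small support. We look for a small set $F$ that contains all the small supports. Zeroing $F$ removes the expensive terms and barely changes a bounded operator. It also cuts the other terms, however, and we must keep their cost low. The plain union of the small supports is a poor choice. Its intersection with another support may be a union of polynomially many subspaces, for which inclusion--exclusion gives an exponential bound.

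We therefore enlarge the union until it looks simple from inside every support. Around each small support we define a family of \emph{balls}, by thickening all nearby supports in its directions. These balls have thin boundaries: a ball either contains a given support or almost misses it, unless its radius lies in a window of logarithmic length. We give the balls independent, exponentially distributed radii. By memorylessness, every support is then either contained in a ball or close to the boundary of only logarithmically many. Inside each support, membership in $F$ is thus determined, up to a small error, by $O(\log^3(\xi/\eps))$ linear forms. Random radii of this kind come from low-diameter graph decompositions~\cite{LS,MPX}.

For a general matrix we use this construction three times: on the supports, on their sets of rows, and on their sets of columns. The interference bound ensures that the deleted entries have little correlation with $U$.

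\paragraph{Decompositions and learning.}
The construction applies to every operator of small stabilizer extent, with no assumption on its own interference or operator norm. We can therefore apply it to a dual witness. This proves the existence part of Theorem~\ref{thm:decomp} by a separation argument in the style of~\cite{GW}. Finding the decomposition is then a convex problem. We solve it by the Frank--Wolfe method, with the agnostic learners of~\cite{CGYZ} and~\cite{DJJMP} as linear optimization routines.

\subsection{Open questions}
\begin{enumerate}
\item \emph{Large interference.} Do Theorems~\ref{thm:extent} and~\ref{thm:decomp} hold with $\|U\|_\op$ in place of $\Int(U)$? Our proof uses the fact that all the projections involved are diagonal in one basis. For a general unitary, the natural balls belong to different stabilizer bases, and their projections do not commute.
\item \emph{Polynomial bounds.} Can the bound in Corollary~\ref{cor:quadratic} be improved to $\poly(1/\eps)$, and the bound in Theorem~\ref{thm:extent} to $\poly(s\xi/\eps)$? We know of no superpolynomial lower bound.
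\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation and states the results we use. Section~\ref{sec:main} proves Theorem~\ref{thm:extent}. Section~\ref{sec:apps} proves Theorem~\ref{thm:decomp} and Corollary~\ref{cor:quadratic}, and lists examples. The two appendices prove Theorem~\ref{thm:separations}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic definitions and notation}

Logarithms have base $2$, and all implied constants are absolute. For $n$-qubit operators we put
\[
\sket X=2^{-n/2}\sum_{x,y\in\F^n}X_{xy}\ket x\ket y,
\qquad
\ip XY=2^{-n}\Tr(X^\dagger Y).
\]
We have $\fn X\le\|X\|_\op\le\Int(X)$. For a set of positions $\Gamma\subseteq\F^n\times\F^n$, the matrix $X_\Gamma$ agrees with $X$ on $\Gamma$ and is zero elsewhere. The map $X\mapsto X_\Gamma$ is an orthogonal projection. Affine subspaces are nonempty, and the \emph{direction} of $z+V$ is the linear subspace $V$.

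For functions on $\F^n$ we use $\ip fh=\E_x\overline{f(x)}h(x)$ and $\|f\|_2^2=\ip ff$, so that $f\mapsto\diag(f)$ is an isometry. A \emph{quadratic phase} is a function $(-1)^q$ with $\deg q\le2$. The Gowers norm is given by
\[
\|f\|_{U^3}^8=\E_{x,y_1,y_2,y_3}\prod_{\omega\in\{0,1\}^3}\mathcal C^{|\omega|}f(x+\omega_1y_1+\omega_2y_2+\omega_3y_3),
\]
where $\mathcal C$ is complex conjugation. It satisfies $\|f\|_{U^3}\le\|f\|_2$~\cite{ET}. The Gowers--Cauchy--Schwarz inequality bounds the same average, formed from eight different functions, by the product of their $U^3$ norms.

\subsection{Stabilizer and Clifford complexity}

We call $M$ a \emph{stabilizer operator} if $\sket M$ is a $2n$-qubit stabilizer state, so that $\fn M=1$. Stabilizer operators and Cliffords may carry arbitrary global phases. The quantities $\xi_\Stab(X)$ and $\chi_\Stab(X)$ are the least $\sum_i|c_i|$ and the least number of terms over all expansions $X=\sum_ic_iM_i$ in stabilizer operators. Expansions in Cliffords define $\xi_\Cliff$ and $\chi_\Cliff$ in the same way. As in~\cite{DJJMP}, extents are not squared. Both are norms, and their dual norms are
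\[
\nu_\Stab(X)=\max_M|\ip MX|,\qquad\nu_\Cliff(X)=\max_C|\ip CX| .
\]
All these quantities are unchanged when $X$ is multiplied by Cliffords on either side.

\begin{fact}[\cite{DM}]\label{fact:amplitudes}
The amplitudes of a stabilizer state are a constant multiple of $1_S(x)\,i^{\ell(x)}(-1)^{q(x)}$, where $S$ is an affine subspace, $\ell$ is an $\F$-affine function with values in $\{0,1\}$, and $\deg q\le2$.
\end{fact}

If $S$ has codimension $k$, then $1_S$ is the average of $2^k$ phases of degree at most one. Also $i^\ell=\frac{1+i}2+\frac{1-i}2(-1)^\ell$. Hence
\begin{equation}\label{eq:expand}
1_S\,i^\ell(-1)^q\ \text{ is a combination of $2^{k+1}$ quadratic phases with coefficient sum at most }\sqrt2 .
\end{equation}
Here and below, a \emph{coefficient sum} is a sum of absolute values.

\begin{fact}[\cite{FCYBC}]\label{fact:normal}
Every stabilizer operator has the form $M=2^{k/2}C_1(\ket{0^k}\bra{0^k}\otimes I)C_2$, with $0\le k\le n$ and Cliffords $C_1,C_2$. Since $\ket{0^k}\bra{0^k}$ is an average of Paulis, $\xi_\Cliff(M)\le2^{k/2}=\|M\|_\op$.
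\end{fact}

\begin{fact}\label{fact:diagonal}
For every operator $A$, the function $x\mapsto A_{xx}$ is a combination of quadratic phases with coefficient sum at most $\sqrt2\,\xi_\Cliff(A)$.
\end{fact}
\begin{proof}
It suffices to treat a Clifford $C$. Up to a scalar, $\sum_xC_{xx}\ket x$ is obtained from $\sket C$ by CNOT gates and postselection of the second register on $\ket{0^n}$. So it is zero or a multiple of a stabilizer state. Since $|C_{xx}|\le1$, the claim follows from~\eqref{eq:expand}.
\end{proof}

\begin{fact}[Maurey's sparsification; see~\cite{BBC}]\label{fact:sparsify}
Let $X$ be a combination of unit vectors with coefficient sum at most $\xi$. For every $m\ge1$, some combination of $m$ of these vectors, with repetitions allowed and coefficient sum at most $\xi$, lies within distance $\xi/\sqrt m$ of $X$.
\end{fact}

\subsection{Useful learning and optimization results}

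The results of this subsection are needed only in Section~\ref{sec:apps}.

\begin{theorem}[{\cite{CGYZ} and \cite[Theorem~3.1]{DJJMP}}]\label{thm:agnostic}
Let $\mathcal S$ be the set of $2n$-qubit stabilizer states, or the set of Choi states of $n$-qubit Cliffords. Given copies of a $2n$-qubit pure state $\ket\psi$, one can find, with probability at least $1-p$, a state in $\mathcal S$ whose fidelity with $\ket\psi$ is within $\theta$ of the maximum over $\mathcal S$. The time is $\poly(n,(1/\theta)^{\log(1/\theta)},\log(1/p))$.
\end{theorem}

\begin{theorem}[Quadratic Goldreich--Levin~\cite{BC}]\label{thm:qgl}
Given query access to $f:\F^n\to[-1,1]$, a classical algorithm finds, with probability at least $1-p$, a quadratic phase for which $|\ip{(-1)^q}f|$ is within $\theta$ of its maximum. The time is $\poly(n,(1/\theta)^{\log(1/\theta)},\log(1/p))$.
\end{theorem}

\begin{theorem}[Inverse theorem~\cite{ABD,BvDH,MT}]\label{thm:inverse}
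There are constants $c,C>0$ with the following property. If $h:\F^n\to\mathbb C$ has $\|h\|_2=1$ and $\|h\|_{U^3}\ge\gamma$, then $|\ip\sigma h|\ge c\gamma^C$ for some $\sigma$ such that $2^{-n/2}\sum_x\sigma(x)\ket x$ is a stabilizer state.
\end{theorem}

\begin{lemma}[Frank--Wolfe method; see~\cite{Jaggi}]\label{lem:fw}
Let $\mathcal K\ni0$ be a compact convex set of diameter at most $D$ in a real inner product space. Let $\Phi$ be convex, with a gradient that is $\beta$-Lipschitz on $\mathcal K$. Put $x_0=0$ and $x_{j+1}=x_j+\frac2{j+2}(v_j-x_j)$, where $v_j\in\mathcal K$ maximizes $\ip{-\nabla\Phi(x_j)}{\cdot}$ over $\mathcal K$ up to an additive error $\theta$. Then, for $T\ge1$,
\[
\Phi(x_T)\le\min_{\mathcal K}\Phi+\theta+\frac{2\beta D^2}{T+2}.
\]
\end{lemma}
\begin{proof}
Let $\Delta_j=\Phi(x_j)-\min_{\mathcal K}\Phi-\theta$ and $\lambda=2/(j+2)$. Smoothness and convexity give $\Delta_{j+1}\le(1-\lambda)\Delta_j+\lambda^2\beta D^2/2$. The bound follows by induction.
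\end{proof}

\section{From stabilizer decompositions to Clifford decompositions}\label{sec:main}

Theorems~\ref{thm:extent} and~\ref{thm:decomp} both follow from the next statement. It splits the entries of an operator of small stabilizer extent into two parts. One part is close to a cheap sum over Cliffords. The other is nearly orthogonal to every operator of bounded interference.

\begin{theorem}[Splitting theorem]\label{thm:split}
Let $s,\xi\ge1$ and $\eps\in(0,1/2]$, and let $X$ be an $n$-qubit operator with $\xi_\Stab(X)\le\xi$. There are a set $\Gamma\subseteq\F^n\times\F^n$ and an operator $A$ with $\xi_\Cliff(A)\le2^{O(\log^3(s\xi/\eps))}$ such that
\begin{enumerate}[$(i)$]
\item $\fn{X_\Gamma-A}\le\eps$;
\item $|\ip U{X-X_\Gamma}|\le\eps$ for every operator $U$ with $\Int(U)\le s$.
\end{enumerate}
\end{theorem}

\subsection{Covering the small subspaces of an arrangement}

The following lemma constructs a small set that contains all low-dimensional members of a family of affine subspaces and has a simple intersection with every member.

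\begin{lemma}[Covering lemma]\label{lem:cover}
Let $S_1,\dots,S_m$ be affine subspaces of $\F^N$ with directions $V_1,\dots,V_m$. Let $D$ be an integer and let $\eta\in(0,1)$. Put
\[
t=\lceil\log(4m)\rceil,\qquad g=\lceil\log(m^2/\eta)\rceil,\qquad w=(t+1)g .
\]
There are a set $F\subseteq\F^N$ and subsets $F_i\subseteq F\cap S_i$ such that, for every $i$:
\begin{enumerate}[$(a)$]
\item $|F|\le\eta\,2^{D+w}$;
\item $F_i=S_i$ if $\dim S_i\le D$, and $F_i=\emptyset$ if $\dim S_i>D+w$;
\item $|(F\cap S_i)\setminus F_i|\le\eta|S_i|$;
\item $F_i$ is a union of cosets of a subspace of $V_i$ of codimension at most $tw$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Balls.} Call $j$ a \emph{center} if $\dim S_j\le D$. For all $i,j$ define
\[
d(i,j)=\dim V_i-\dim(V_i\cap V_j).
\]
Then $S_i$ meets exactly $2^{d(i,j)}$ cosets of $V_j$, each in the same number of points. For a center $j$ and a real number $r\ge0$, let
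\[
B_j(r)=\bigcup_{l\,:\,d(l,j)\le r}(S_l+V_j),
\]
where $l$ ranges over all $m$ indices. This set is a union of at most $m2^r$ cosets of $V_j$. Therefore, for every $i$,
\begin{equation}\label{eq:sharp}
S_i\subseteq B_j(r)\ \text{ if }d(i,j)\le r,
\qquad\text{and always}\qquad
\frac{|S_i\cap B_j(r)|}{|S_i|}\le m\,2^{r-d(i,j)} .
\end{equation}

\emph{Random radii.} Give the centers independent radii $r_j\ge0$ with $\Pr[r_j\ge x]=2^{-x/g}$ for $x\ge0$. Say that $j$ \emph{covers} $i$ if $r_j\ge d(i,j)$, and that $j$ \emph{touches} $i$ if $r_j\ge d(i,j)-g$. Then
\[
\Pr[\,j\text{ covers }i\mid j\text{ touches }i\,]=\frac{2^{-d(i,j)/g}}{\min\{1,\,2^{1-d(i,j)/g}\}}\ge\frac12 .
\]
Fix $i$ and condition on the set of centers that touch $i$. The radii remain independent under this conditioning. So the probability that at least $t$ centers touch $i$ and none covers it is at most $2^{-t}$. Also $\Pr[r_j\ge tg]=2^{-t}$ for each center $j$. Since $2m2^{-t}\le1/2$, we can fix radii such that
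\begin{itemize}
\item every radius is less than $tg$, and
\item every index is covered by some center or is touched by fewer than $t$ centers.
\end{itemize}
Define
\[
F=\bigcup_{j\text{ a center}}B_j(r_j),
\qquad
F_i=S_i\cap\bigcup_{j\text{ touches }i}B_j(r_j).
\]

\emph{Verification.} Each of the at most $m$ balls has at most $m2^{tg}2^D$ points, and $m^22^{-g}\le\eta$. This gives $(a)$.

If $\dim S_i\le D$, then $i$ is a center that covers itself, so $F_i=S_i$. Whenever $j$ touches $i$, we have
\begin{equation}\label{eq:touch}
\dim S_i-D\le d(i,j)\le r_j+g<w .
\end{equation}
So no center touches $i$ if $\dim S_i>D+w$. This gives $(b)$.

By~\eqref{eq:sharp}, the ball of a center that does not touch $i$ contains at most an $m2^{-g}$ fraction of $S_i$. Summing over such centers gives $(c)$.

If $i$ is covered, then $F_i=S_i$ and $(d)$ is immediate. Otherwise, $F_i$ is invariant under translation by
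\[
V_i\cap\bigcap_{j\text{ touches }i}V_j .
\]
Fewer than $t$ centers appear here, and by~\eqref{eq:touch} each adds less than $w$ to the codimension in $V_i$. This gives $(d)$.
\end{proof}

\subsection{Supports of stabilizer operators}

By Fact~\ref{fact:amplitudes}, the nonzero entries of a stabilizer operator occupy an affine subspace $S\subseteq\F^n\times\F^n$. Its projections $S^{\rm r}$ and $S^{\rm c}$ to the two factors are the sets of nonzero rows and nonzero columns. They are affine subspaces too.

\begin{lemma}\label{lem:support}
Let $M$ be a stabilizer operator with support $S$. Write $\dim S=n+a$, $\dim S^{\rm r}=n-b$ and $\dim S^{\rm c}=n-c$. Then, for every operator $U$,
\[
\xi_\Cliff(M)\le2^{(a+b+c)/2}
\qquad\text{and}\qquad
\ip{\abs(U)}{\abs(M)}\le\Int(U)\,2^{-(a+b+c)/2}.
\]
\end{lemma}
\begin{proof}
Each nonzero entry of $M$ has modulus $2^{-a/2}$. Each nonzero row has $2^{a+b}$ nonzero entries, and each nonzero column has $2^{a+c}$. If $(x,y)$, $(x',y)$ and $(x',y')$ lie in $S$, then so does their sum $(x,y')$. Hence $\abs(M)$ consists of constant blocks of size $2^{a+c}\times2^{a+b}$, on disjoint sets of rows and of columns. All its nonzero singular values therefore equal $\sigma=2^{(a+b+c)/2}$.

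Fact~\ref{fact:normal} now gives $\xi_\Cliff(M)\le\|M\|_\op\le\sigma$. The squared singular values of $\abs(M)$ sum to $2^n$, so its trace norm is $2^n/\sigma$. H\"older's inequality gives the second bound.
\end{proof}

\subsection{Construction and analysis}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
Put $\gamma=\eps/(4s\xi)$, $m=\lceil\gamma^{-2}\rceil$ and $\eta=\gamma^2$. By Fact~\ref{fact:sparsify}, there are stabilizer operators $M_1,\dots,M_m$ and coefficients $c_i$ with
\[
X'=\sum_{i=1}^mc_iM_i,\qquad\sum_i|c_i|\le\xi,\qquad\fn{X-X'}\le\xi\gamma .
\]
Let $S_i$ be the support of $M_i$, with direction $V_i$. Let $t,g,w$ be as in Lemma~\ref{lem:cover}. With $L=\log(s\xi/\eps)$, we have $t=O(L)$ and $w=O(L^2)$. Also $2^{-w/2}\le\gamma$.

We apply Lemma~\ref{lem:cover} three times:
\begin{itemize}
\item to the supports $S_i$ with $D=n+w$, obtaining $F$ and the sets $F_i$;
\item to the row sets $S_i^{\rm r}$ with $D=n-w$, obtaining $F^{\rm r}$ and the sets $F_i^{\rm r}$;
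\item to the column sets $S_i^{\rm c}$ with $D=n-w$, obtaining $F^{\rm c}$ and the sets $F_i^{\rm c}$.
\end{itemize}
Define
\begin{align*}
\Gamma&=\{(x,y)\in F:\ x\notin F^{\rm r},\ y\notin F^{\rm c}\},\\
\Gamma_i&=\{(x,y)\in F_i:\ x\notin F_i^{\rm r},\ y\notin F_i^{\rm c}\},
\qquad\qquad A=\sum_ic_i(M_i)_{\Gamma_i}.
\end{align*}

\emph{Proof of $(i)$.} A uniform point of $S_i$ projects to uniform points of $S_i^{\rm r}$ and $S_i^{\rm c}$. By property $(c)$, the sets $\Gamma\cap S_i$ and $\Gamma_i$ therefore differ on at most a $3\eta$ fraction of $S_i$. The entries of $M_i$ have constant modulus on $S_i$, so $\fn{(M_i)_\Gamma-(M_i)_{\Gamma_i}}\le\sqrt3\gamma$. Hence
\[
\fn{X_\Gamma-A}\le\fn{(X-X')_\Gamma}+\fn{X'_\Gamma-A}\le(1+\sqrt3)\xi\gamma\le\eps .
\]

\emph{The extent of $A$.} Consider an index $i$ with $\Gamma_i\ne\emptyset$. Then $F_i\ne\emptyset$, $F_i^{\rm r}\ne S_i^{\rm r}$ and $F_i^{\rm c}\ne S_i^{\rm c}$. By property $(b)$, the parameters of $M_i$ in Lemma~\ref{lem:support} satisfy $a\le2w$ and $b,c<w$. Thus $\xi_\Cliff(M_i)\le2^{2w}$.

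Property $(d)$ provides one subspace of $V_i$ and one subspace of each of its two projections. Intersect the first with the preimages of the other two. The result is a subspace $W_i\subseteq V_i$ of codimension at most $3tw$, and $\Gamma_i$ is a union of its cosets. After choosing an origin in $S_i$, we can view the indicator of $\Gamma_i$ as a $\{0,1\}$-valued function on $V_i/W_i$. By Parseval and Cauchy--Schwarz, its Fourier expansion has coefficient sum at most $2^{3tw/2}$. Every character of $V_i$ extends to a character $(-1)^{u\cdot x+v\cdot y}$ of $\F^n\times\F^n$. Multiplying $M_i$ entrywise by this character gives $Z^uM_iZ^v$, which has the same Clifford extent as $M_i$. Therefore
\[
\xi_\Cliff(A)\le\sum_i|c_i|\,2^{3tw/2}\,2^{2w}\le2^{O(L^3)} .
\]

\emph{Proof of $(ii)$.} Let $\Int(U)\le s$ and fix $i$. A position outside $\Gamma$ lies outside $F$, or in a row of $F^{\rm r}$, or in a column of $F^{\rm c}$. We bound $2^{-n}\sum|U_{xy}||(M_i)_{xy}|$ over each of these three regions.

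If $\dim S_i\le n+w$, then $S_i\subseteq F$ and the first region contributes nothing. Otherwise, Lemma~\ref{lem:support} bounds the sum over \emph{all} positions by $s2^{-w/2}\le s\gamma$.

By property $(a)$, $|F^{\rm r}|\le\gamma^22^n$. Each row of $U$ has Euclidean length at most $s$, so the restriction of $U$ to the rows in $F^{\rm r}$ has normalized Frobenius norm at most $s\gamma$. By Cauchy--Schwarz, the second region contributes at most $s\gamma$. The same holds for the third.

Thus $|\ip U{M_i-(M_i)_\Gamma}|\le3s\gamma$ for every $i$, and
\[
|\ip U{X-X_\Gamma}|\le\fn U\,\fn{X-X'}+3s\gamma\sum_i|c_i|\le4s\xi\gamma=\eps .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extent}]
Choose $X$ with $\xi_\Stab(X)\le\xi$ and $\fn{U-X}\le\delta$. Apply Theorem~\ref{thm:split} to $X$ with accuracy $\eps^2/8$, and put $Y=X-X_\Gamma$. Since $\ip XY=\fn Y^2$,
\[
\fn{U-X_\Gamma}^2=\fn{U-X}^2+2\re\ip UY-\fn Y^2\le\delta^2+\eps^2/4 .
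\]
Hence $\fn{U-A}\le\delta+\eps/2+\eps^2/8\le\delta+\eps$. Finally, $\log(8s\xi/\eps^2)=O(\log(s\xi/\eps))$, so $A$ has the stated extent.
\end{proof}

\section{Applications}\label{sec:apps}

\subsection{Learning Clifford decompositions}

We first show that the decomposition in Theorem~\ref{thm:decomp} exists, and then how to find it.

\begin{claim}\label{claim:exist}
Under the hypotheses of Theorem~\ref{thm:decomp}, there is an operator $A$ with
\[
\xi_\Cliff(A)\le2^{O(\log^3(s/\eps))},\qquad\fn{U-A}\le2,\qquad\nu_\Stab(U-A)\le\eps .
\]
\end{claim}
\begin{proof}
Let $K_0$ be the extent bound in Theorem~\ref{thm:split} for the parameters $s$, $\xi=1/\eps$ and accuracy $\eps/32$. Put $K=32K_0/\eps$. Suppose that no $A$ with $\xi_\Cliff(A)\le K$ has the other two properties. Then $U$ lies outside the compact convex set
\[
\{A:\xi_\Cliff(A)\le K\}+\{R:\ \max\{\fn R/2,\ \nu_\Stab(R)/\eps\}\le1\}.
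\]
The dual of the norm $R\mapsto\max\{\fn R/2,\nu_\Stab(R)/\eps\}$, evaluated at $G$, is the minimum of $\eps\,\xi_\Stab(X)+2\fn H$ over all decompositions $G=X+H$. By the separation theorem and rescaling, there is an operator $G=X+H$ with
\begin{equation}\label{eq:witness}
\eps\,\xi_\Stab(X)+2\fn H=1,
\qquad
\re\ip UG>1+K\nu_\Cliff(G).
\end{equation}
The first relation gives $\xi_\Stab(X)\le1/\eps$, $\fn H\le1/2$ and $\fn G\le1/\eps$. Since $\fn U\le1$, the second gives $\nu_\Cliff(G)\le1/(\eps K)$.

Apply Theorem~\ref{thm:split} to $X$. By part $(i)$,
\[
|\ip{X_\Gamma}G|\le K_0\,\nu_\Cliff(G)+\frac\eps{32}\fn G\le\frac1{16}.
\]
Since $\ip{X_\Gamma}G=\fn{X_\Gamma}^2+\ip{X_\Gamma}H$, we obtain
\[
\fn{X_\Gamma+H}^2=\fn H^2+2\re\ip{X_\Gamma}G-\fn{X_\Gamma}^2\le\frac38 .
\]
By part $(ii)$,
\[
\re\ip UG\le\fn{X_\Gamma+H}+|\ip U{X-X_\Gamma}|\le\sqrt{3/8}+\eps/32<1,
\]
which contradicts~\eqref{eq:witness}.
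\end{proof}

In the algorithm, each stabilizer operator is specified by a phase and a Clifford circuit that prepares its Choi state.

\begin{claim}\label{claim:oracle}
Suppose we have controlled queries to a unitary $U$. Let $Y$ be a known linear combination of $U$ and $r$ given stabilizer operators, with coefficient sum at most $\Lambda$, where $\Lambda\ge2$. For $\theta,p\in(0,1)$ we can find, with probability at least $1-p$, a stabilizer operator $M$ and a Clifford $C$ with
\[
\re\ip MY\ge\nu_\Stab(Y)-\theta,\qquad\re\ip CY\ge\nu_\Cliff(Y)-\theta .
\]
The time is $\poly(n,r,\log(1/p))\cdot2^{O(\log^2(\Lambda/\theta))}$.
\end{claim}
\begin{proof}
We treat $M$; the argument for $C$ is the same. Hadamard tests on the Choi states of the terms estimate $\fn Y$ to within $\theta/8$. If the estimate is at most $\theta/4$, then $\fn Y\le\theta/2$ and any $M$ will do. Otherwise $\fn Y\ge\theta/8$. The linear-combination-of-unitaries circuit~\cite{CW} then prepares $\sket Y/\fn Y$, with heralded success probability at least $(\theta/8\Lambda)^2$.

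Theorem~\ref{thm:agnostic} with error $(\theta/2\Lambda)^2$ returns $M$ with $|\ip MY|^2\ge\nu_\Stab(Y)^2-\theta^2/4$. Hence $|\ip MY|\ge\nu_\Stab(Y)-\theta/2$. Finally, estimate $\ip MY$ to within $\theta/4$, and change the phase of $M$ so that the estimate becomes nonnegative. This loses at most another $\theta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decomp}]
Put $\alpha=\eps/7$. Claim~\ref{claim:exist} with accuracy $\alpha$ gives an operator $A^*$ with $\xi_\Cliff(A^*)\le K$, where $K=2^{O(\log^3(s/\eps))}$ depends only on $s$ and $\eps$. By Fact~\ref{fact:sparsify}, some $A$ with Clifford rank at most $\lceil K^2/\alpha^2\rceil$ and Clifford extent at most $K$ lies within $\alpha$ of $A^*$. This proves the first part.

For the algorithm, use the real inner product $\re\ip\cdot\cdot$, and put $\mathcal B=\{G:\xi_\Stab(G)\le1\}$ and $\mathcal K=\{A:\xi_\Cliff(A)\le K\}$. We smooth the norm $\nu_\Stab$ as in~\cite{Nesterov} and minimize
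\[
\Phi(A)=\alpha\fn{U-A}^2+\max_{G\in\mathcal B}\Big(\re\ip G{U-A}-\frac\alpha2\fn G^2\Big)
\]
over $\mathcal K$. The maximum is nonnegative and lies between $\nu_\Stab(U-A)-\alpha/2$ and $\nu_\Stab(U-A)$. So $\Phi(A^*)\le5\alpha$. Conversely, every $A$ with $\Phi(A)\le6\alpha$ has $\fn{U-A}\le\sqrt6$ and $\nu_\Stab(U-A)\le\eps$. It suffices to find such an $A$.

The maximizer $G_A$ is the point of $\mathcal B$ nearest to $(U-A)/\alpha$. The function $\Phi$ is convex, and
\[
-\nabla\Phi(A)=G_A+2\alpha(U-A)
\]
is $(1/\alpha+2\alpha)$-Lipschitz. The algorithm consists of two nested applications of Lemma~\ref{lem:fw}.

\emph{Inner loop.} Given $A$, minimize $\Psi(G)=\frac\alpha2\fn G^2-\re\ip G{U-A}$ over $\mathcal B$ to accuracy $\alpha^3/(128K^2)$. This takes $\poly(K/\alpha)$ steps. Each step uses Claim~\ref{claim:oracle} to find a stabilizer operator for $Y=U-A-\alpha G$. Since $\Psi(G)-\Psi(G_A)\ge\frac\alpha2\fn{G-G_A}^2$ on $\mathcal B$, the output $\widehat G$ is within $\alpha/(8K)$ of $G_A$.

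\emph{Outer loop.} At the current $A$, use Claim~\ref{claim:oracle} with error $\alpha/(4K)$ to find a Clifford $C$ for $Y=\widehat G+2\alpha(U-A)$. The set $\mathcal K$ has diameter $2K$, so $KC$ maximizes $\re\ip{-\nabla\Phi(A)}{\cdot}$ over $\mathcal K$ up to error $\alpha/4+\alpha/4$. After $T=\poly(K/\alpha)$ steps we have $\Phi(A)\le6\alpha$. Each step adds one Clifford, so the output has Clifford rank at most $T$.

There are $\poly(K/\alpha)$ calls to Claim~\ref{claim:oracle}. In each call $\Lambda\le K+2$, and both $r$ and $1/\theta$ are $\poly(K/\alpha)$. We take $p$ small enough for a union bound. The total time is $\poly(n)\cdot2^{O(\log^2(K/\alpha))}=\poly(n)\cdot2^{O(\log^6(s/\eps))}$.
\end{proof}

\subsection{Quadratic decompositions with no error term}

\begin{proof}[Proof of Corollary~\ref{cor:quadratic}]
\emph{Existence.} The operator $U=\diag(f)$ has $\Int(U)\le1$. Apply Claim~\ref{claim:exist} with accuracy $\eta$, to be chosen below. Put $a(x)=A_{xx}$ and $h=f-a$, so that $\|h\|_2\le2$. For every $\sigma$ as in Theorem~\ref{thm:inverse}, $\diag(\sigma)$ is a stabilizer operator. Hence
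\[
|\ip\sigma h|=|\ip{\diag(\sigma)}{U-A}|\le\eta .
\]
Suppose that $\|h\|_{U^3}>\eps/2$. Then $\|h\|_2>\eps/2$, and $h/\|h\|_2$ has $U^3$ norm at least $\eps/4$. Theorem~\ref{thm:inverse} gives $\sigma$ with $|\ip\sigma h|\ge(\eps/2)\,c\,(\eps/4)^C$. This is a contradiction for a suitable $\eta=\eps^{O(1)}$.

So $\|f-a\|_{U^3}\le\eps/2$. Since $f$ is real and conjugation preserves the $U^3$ norm, we may replace $a$ by its real part. By Fact~\ref{fact:diagonal}, $a$ then lies in the set $\mathcal K$ of real combinations of quadratic phases with coefficient sum at most $K$, for some $K=2^{O(\log^3(1/\eps))}$ with $K\ge1$.

\emph{Number of terms.} Minimize the convex function $\Phi(a)=\|f-a\|_{U^3}^8$ over $\mathcal K$. Its minimum is at most $(\eps/2)^8$. Writing $h=f-a$, we have $-\nabla\Phi(a)=8\,\mathcal Dh$, where
\[
\mathcal Dh(x)=\E_{y_1,y_2,y_3}\prod_{\omega\ne0}h(x+\omega_1y_1+\omega_2y_2+\omega_3y_3).
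\]
On $\mathcal K$ we have $\|h\|_\infty\le2K$. By the Gowers--Cauchy--Schwarz inequality, the second derivative of $\Phi$ in a direction $u$ is at most $56(2K)^6\|u\|_2^2$. Lemma~\ref{lem:fw} with $\theta=\eps^8/4$ therefore reaches $\Phi(a)\le\eps^8$ in $T=\poly(K/\eps)$ steps. Each step can use an extreme point $\pm K(-1)^q$ of $\mathcal K$, so $r\le T$.

\emph{Algorithm.} Each step needs a quadratic phase that maximizes $\ip{(-1)^q}{\mathcal Dh}$ up to error $\theta/(8K)$. Replace the expectation in $\mathcal Dh$ by an average over $\ell$ independent triples $(y_1,y_2,y_3)$, using the same triples for all $x$. The resulting function is bounded by $(2K)^7$ and can be evaluated with $7\ell$ queries to $f$. Its expected squared $L^2$ distance from $\mathcal Dh$ is at most $(2K)^{14}/\ell$. So $\ell=\poly(K/\eps)$ makes this distance at most $\theta/(32K)$ with probability at least $1-1/(10T)$.

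Rescale the empirical function to $[-1,1]$, apply Theorem~\ref{thm:qgl} with error $1/\poly(K/\eps)$, and choose the sign by sampling. Each of these two operations can be made to fail with probability at most $1/(10T)$. The total time is $\poly(n)\cdot2^{O(\log^2(K/\eps))}$, as claimed.
\end{proof}

\subsection{Examples of operators with bounded interference}\label{sec:examples}

Interference is subadditive and submultiplicative, and it is multiplicative under tensor products. By the Schur test, it is at most the geometric mean of the largest row sum and the largest column sum of $\abs(U)$. The conclusions of Theorems~\ref{thm:extent} and~\ref{thm:decomp} are invariant under multiplication by Cliffords. It is therefore enough that $\Int(C_1UC_2)\le s$ for some Cliffords $C_1,C_2$, which the algorithm need not know.

\paragraph{Diagonal gates.}
For a diagonal unitary $D$, CNOT gates map $D\ket{+^n}\otimes\ket{0^n}$ to $\sket D$. If the magic state $D\ket{+^n}$ has stabilizer extent $\xi$, then Theorem~\ref{thm:extent} gives $\xi_\Cliff^{(\eps)}(D)\le2^{O(\log^3(\xi/\eps))}$.

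\paragraph{Circuits with few Hadamard gates.}
A circuit with $h$ Hadamard gates and any number of diagonal and classical reversible gates has interference at most $2^{h/2}$. In particular, the numbers of $T$ and Toffoli gates are unrestricted.

\paragraph{Sparse Hamiltonians.}
Suppose that $H$ has at most $d$ nonzero entries in each row, each of modulus at most $1$. Then $\Int(H)\le d$ and $\Int(e^{-iH\tau})\le e^{d|\tau|}$. A Hamiltonian with nonnegative entries has $\Int(H)=\|H\|_\op$, whether or not it is sparse.

\appendix

\section{Exponential separation at equal approximation error}

We start from the random-subset unitary of~\cite[Theorem~B.1]{DJJMP} and add an unstructured component that uses up the permitted error.

\begin{proof}[Proof of Theorem~\ref{thm:separations}$(i)$]
Put $k=2n/3$ and $\mu=2^{-k/2}$. Choose a uniformly random set $S\subseteq\F^k$ of size $2^{k/2}$, and regard $1_S$ as a function of the first $k$ of the $n$ variables. Also choose a uniformly random function $h:\F^n\to\{\pm1\}$. There are $2^{O(k^2)}$ quadratic phases in $k$ variables and $2^{O(n^2)}$ in $n$ variables. Hoeffding's inequality~\cite{Hoeffding}, which also holds for sampling without replacement, and a union bound let us fix $S$ and $h$ so that
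\begin{equation}\label{eq:random}
|\ip{1_S-\mu}{(-1)^q}|=O(k\mu2^{-k/4}),
\qquad
|\ip h{(-1)^q}|=O(n2^{-n/2})
\end{equation}
for every quadratic phase on $\F^n$. The first bound passes from $k$ to $n$ variables by fixing the last $n-k$ variables and averaging.

Put $u=1-2\cdot1_S$, $\alpha=\sqrt{1-\delta^2}$ and $f=\alpha u+i\delta h$. Then $|f|=1$, so $U=\diag(f)$ is unitary. It is at distance $\delta$ from $\alpha\diag(u)$, and $\xi_\Stab(\diag(u))\le1+2|S|2^{-k/2}=3$.

Now suppose that $\fn{U-A}\le\delta$. Let $K=\xi_\Cliff(A)$ and $a(x)=A_{xx}$. Since $u$ and $h$ are real,
\[
\delta^2\ge\|f-a\|_2^2=\|\alpha u-a\|_2^2+\delta^2-2\re\ip{i\delta h}a .
\]
Fact~\ref{fact:diagonal} and~\eqref{eq:random} give $\|\alpha u-a\|_2^2=O(Kn2^{-n/2})$. We also have $|\ip{1_S-\mu}u|=2\mu(1-\mu)\ge\mu$ and $\|1_S-\mu\|_2\le\sqrt\mu$. Therefore
\[
\alpha\mu\le|\ip{1_S-\mu}a|+\sqrt\mu\,\|\alpha u-a\|_2
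=O(Kk\mu2^{-k/4})+O\big(\sqrt{\mu Kn2^{-n/2}}\big).
\]
One of the two terms is at least $\alpha\mu/2$. Since $2^{k/4}=\mu2^{n/2}=2^{n/6}$, either case gives $K=\Omega(\alpha^22^{n/6}/n)$.
\end{proof}

\section{Clifford rank and the quadratic uncertainty principle}

The lower bound below uses a random input to make all the output supports large on average. A related change of basis appears in~\cite[Appendix~B]{SL}.

\begin{proof}[Proof of Theorem~\ref{thm:separations}$(ii)$]
Fixing variables shows that $Q(k)\le Q(n)$ for $k\le n$. The diagonal matrix of a quadratic phase is a Clifford, so $\ket{0^k}\bra{0^k}\otimes I$ has Clifford rank at most $Q(n)$. By Fact~\ref{fact:normal}, so does every stabilizer operator. This proves the upper bound.

For the lower bound, we show that if $\diag(f)=\sum_{j=1}^rc_jC_j$ with Cliffords $C_j$, then $f$ is a combination of at most $6r$ quadratic phases. Let $q$ be a uniformly random polynomial of degree at most two, and put $\ket q=2^{-n/2}\sum_x(-1)^{q(x)}\ket x$. The signs $(-1)^{q(x)}$ are uniform and $4$-wise independent. Hence $\E|\sum_xv_x(-1)^{q(x)}|^4\le3$ for every complex unit vector $v$.

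Let $k_j$ be the codimension of the support of the stabilizer state $C_j\ket q$. Applying the moment bound to the rows of $C_j$ gives
\[
\E\,2^{k_j}=2^n\sum_y\E\,|\bra yC_j\ket q|^4\le3 .
\]
Fix $q$ with $\sum_j2^{k_j}\le3r$. The amplitudes of $\diag(f)\ket q=\sum_jc_jC_j\ket q$ are proportional to $f\cdot(-1)^q$. By~\eqref{eq:expand}, this function is a combination of at most $\sum_j2^{k_j+1}\le6r$ quadratic phases. Multiplying by $(-1)^q$ gives the same for $f$.

For $U=I-2\ket{1^n}\bra{1^n}$, the operator $(I-U)/2$ is the diagonal matrix of the AND function. Hence $Q(n)\le6(\chi_\Cliff(U)+1)$. Finally, $I$ and $2^{n/2}\ket{1^n}\bra{1^n}$ are stabilizer operators, so $\chi_\Stab(U)\le2$, as observed in~\cite{DJJMP}.
\end{proof}

\end{document}
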